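\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{protocol}{Protocol}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\QE}{\mathbf{Q}^{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Exact Quantum Dense Network Coding Needs a Nearly\\ Full-Length Message for Almost All Latin Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dense network coding lets two entangled senders deliver the product of two elements of a suitable group while each sends half as many qubits as their input has bits. It is natural to hope that other Latin squares admit some part of this saving. We prove that, for exact computation and with cost measured by the longer message, almost all of them admit almost none. For almost every Latin square of order $N$, one sender must transmit at least $\log N-\frac12\log\log N-1$ qubits, whatever entanglement is shared. For an explicit Latin square, the longer message can be shortened by at most two qubits. Up to an additive constant, these bounds persist at error probability $1/N$. We also show that every advantage factor between one and two is asymptotically optimal for some family of Latin squares, and that two functions with no asymptotic advantage can have one jointly. Finally, for fixed $k$ and almost every function from $k$ inputs of $n$ bits to $n$ bits, exact computation takes at least $(k-\frac12)n-3$ qubits in total. The proofs rest on a version of the K\H{o}v\'ari--S\'os--Tur\'an inequality for entangled states.
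\end{abstract}

\section{Introduction}
Superdense coding halves the number of transmitted symbols regardless of what the message says \cite{BW}. It requires entanglement between the sender and the receiver. In a network, a similar saving is possible when only the senders are entangled and the receiver wants a function of their inputs \cite{SH,DLC}. Here the saving may depend on the function, and the dependence is poorly understood outside the linear case.

George and Doolittle \cite{GD} studied this question for doubly conditionally bijective functions, that is, for Latin squares. They showed that a Latin square of order $N$ requires messages of dimension $N$ from both senders if either entanglement or quantum communication is missing. They also gave a protocol, dense network coding, that uses both resources and needs only dimension $\sqrt N$ when the Latin square is the table of a tightly network codeable group. Their impossibility result thus covers every Latin square, while their protocol covers very few. For the rest, their bounds leave the whole range from $\sqrt N$ to $N$ open. A sequel \cite{DG} treats many senders, and its converse bounds again concern networks that lack one of the two resources.

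Linear functions have been studied in detail \cite{Allaix,YJ1,YJ2,Hu,MR}. In particular, Yao and Jafar \cite{YJ1,YJ2} proved converse bounds for entangled senders in that setting. Christensen and Popovski \cite{CP} gave a private protocol for products. For general functions, Kawachi and Nishimura \cite{KN} bounded the communication of private protocols without entanglement, and Girish et al.\ \cite{GMPY} bounded the size of the state that private protocols must share. For the communication needed to compute a Latin square with unlimited entanglement, the best published bound that we know of remains $\sqrt N$, which is the limit of superdense coding.

In this work we show that, for exact computation, the upper end of the range is the typical one. We prove a converse for arbitrary entangled protocols in terms of how often the table of the function repeats a two-row pattern. It gives a lower bound of $N/6$ on the larger message dimension for an explicit Latin square, and $N/(2\sqrt{\log N})$ for almost all Latin squares. In qubits, both bounds are asymptotically twice the superdense coding bound, and both asymptotically match the protocol in which the senders announce their inputs. The conclusion resembles the classical result of Han and Kobayashi \cite{HK} that many functions are as costly to compute as their arguments are to transmit. We then determine which advantage factors occur, show by a new protocol that the converse cannot in general constrain both messages, and extend the bound to many senders.

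\section{Results}
\subsection{Multiaccess Networks and Latin Squares}
We use the model of \cite{GD}. In a network from $\QE(d_1,d_2)$, two senders share an arbitrary finite-dimensional state. They receive $x\in\cX$ and $y\in\cY$ and apply arbitrary local channels with output systems $M_1$ and $M_2$. The dimensions $d_1,d_2$ of these systems are the signaling dimensions. The receiver obtains a state $\rho^{xy}$ on $M_1M_2$ and measures it to guess $f(x,y)\in\cZ$. The supremum of the success probability on uniform inputs is $P_S^f(\QE(d_1,d_2))$. Networks with $k$ senders are defined in the same way, with an arbitrary $k$-partite shared state.

We measure the cost of exact computation by
\begin{equation}
d^E(f):=\min\{d:\ P_S^f(\QE(d,d))=1\}.
\end{equation}
Every exact protocol has $\max\{d_1,d_2\}\ge d^E(f)$. Logarithms are in base two, and $[N]=\{0,\dots,N-1\}$.

A function is a Latin square of order $N$ if $|\cX|=|\cY|=|\cZ|=N$ and fixing either input gives a bijection. Such a function has classical cost $N$ and satisfies $\sqrt N\le d^E(f)\le N$ \cite{GD}. Its \emph{advantage factor} $\log N/\log d^E(f)$ therefore lies between one and two.

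\subsection{A Converse for Entangled Senders}
Our first result applies to every function. It involves the following parameter.

\begin{definition}[Coincidence Graph]
The coincidence graph $\Gamma_f\subseteq\cX^2\times\cY^2$ of $f:\cX\times\cY\to\cZ$ is the bipartite graph that joins $(x,x')$ to $(y,y')$ when
\[
(x,y)\ne(x',y')\quad\text{and}\quad f(x,y)=f(x',y').
\]
The codegree $t(f)$ is the least positive integer $t$ such that any two distinct vertices in $\cX^2$ have at most $t$ common neighbors.
\end{definition}

For a Latin square, $t$ common neighbors describe a $2\times t$ pattern that appears at two places in the table. The table of a group of order $N$ has $t(f)=N$. Repeated $2\times2$ patterns are an established measure of how close a Latin square is to a group \cite{GL,KSSS}.

\begin{theorem}[Converse]\label{thm:main}
For $f:\cX\times\cY\to\cZ$ and $d_1,d_2\in\mathbb N$, let
\begin{equation}\label{eq:eta}
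\eta:=\sqrt2\,\frac{d_1}{|\cX|}+\sqrt{2t(f)}\,\frac{d_2}{|\cY|}+\frac{d_1d_2}{|\cX||\cY|}.
\end{equation}
If $\eta<1$, then
\begin{equation}\label{eq:error}
P_S^f(\QE(d_1,d_2))\le 1-\frac{(1-\eta^{1/4})^2}{\sqrt{d_1d_2}}.
\end{equation}
Moreover, for any value of $\eta$, a protocol whose received state averaged over the inputs is $\rho$ succeeds with probability at most $(\eta\, d_1d_2\Tr[\rho^2])^{1/2}$.
\end{theorem}

The proof is given in Section \ref{sec:methods}. For $|\cX|=|\cY|=N$, the theorem yields
\begin{equation}
d^E(f)\ge \frac{N}{4\sqrt{t(f)}}.
\end{equation}
At $t(f)=N$, the protocol of \cite{GD} attains this bound up to the constant. We now turn to the opposite extreme.

\subsection{Latin Squares with Almost No Advantage}
For odd $n\ge3$, define a function on the nonzero elements of $\F_{2^n}$ by
\begin{equation}
h_n(x,y):=\frac{(x+y)^6+x^6}{x^5}.
\end{equation}
The permutation properties that we use are those behind Segre's hyperoval \cite{Segre}.

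\begin{theorem}[An Explicit Latin Square]\label{thm:explicit}
The function $h_n$ is a Latin square of order $N=2^n-1$ with $t(h_n)\le9$, and
\[
N/6<d^E(h_n)\le N.
\]
In particular, in every exact protocol some sender transmits at least $n-2$ qubits.
\end{theorem}
\begin{proof}
Let $q=2^n$. We first check the Latin property. Since $\gcd(6,q-1)=1$, for fixed $x\neq0$ the formula permutes $\F_q$ as a function of $y$, and it sends $0$ to $0$. For fixed $y\ne0$, expanding gives $h_n(x,y)=yD(y/x)$, where $D(s)=s^5+s^3+s$ is a Dickson polynomial. Every $s\in\F_q$ equals $w+w^{-1}$ for some $w\in\F_{q^2}^*$, and $D(w+w^{-1})=w^5+w^{-5}$. Two such values agree only if $w_1^5=w_2^{\pm5}$. As $n$ is odd, $5$ does not divide $q^2-1$, so this forces $w_1=w_2^{\pm1}$. Thus $D$ permutes $\F_q$ and fixes $0$, and $h_n$ is a Latin square on $\F_q^*$.

Next we bound the codegree. A vertex $(x,x)$ has no neighbors. For $x\ne x'$, we take square roots in $h_n(x,y)=h_n(x',y')$. Every neighbor $(y,y')$ of $(x,x')$ then lies on the curve
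\begin{equation}
x^{-5/2}(y+x)^3+x'^{-5/2}(y'+x')^3+\bigl(x^{1/2}+x'^{1/2}\bigr)=0.
\end{equation}
This is a translate of a diagonal cubic with three nonzero coefficients. Its projective closure is smooth in characteristic two, so it is absolutely irreducible. The coefficient of $y^2$ divided by that of $y^3$ equals $x$, and $x'$ is recovered in the same way. Distinct vertices therefore give distinct irreducible cubics, which share at most nine points by B\'ezout's theorem.

For $d_1=d_2=\delta N$ we obtain
\begin{equation}\label{eq:eta-h}
\eta\le4\sqrt2\,\delta+\delta^2,
\end{equation}
which is less than one when $\delta\le1/6$. Theorem \ref{thm:main} gives the lower bound, and $2^{n-3}\le N/6$ gives the last claim.
\end{proof}

Nearly the same bound holds for a typical Latin square. We prove this in Appendix \ref{app:random}.

\begin{theorem}[Almost All Latin Squares]\label{thm:random}
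With probability tending to one as $N\to\infty$, a uniformly random Latin square $f$ of order $N$ satisfies $t(f)\le\log N$ and
\[
d^E(f)>\frac{N}{2\sqrt{\log N}}.
\]
\end{theorem}

\subsection{Noise Robustness of the Converse}
These bounds tolerate error $1/N$ for arbitrary protocols. They tolerate constant error for protocols whose average received state is maximally mixed, as it is in dense network coding.

\begin{corollary}\label{cor:noise}
Consider protocols with $d_1,d_2\le d$.
\begin{enumerate}
\item If $d\le N/20$, every protocol for $h_n$ errs with probability greater than $1/N$.
\item If $d\le N/(2\sqrt{\log N})$, the same is true for almost all Latin squares of order $N$.
\item A protocol for $h_n$ whose average received state is maximally mixed succeeds with probability at most $\sqrt{7d/N}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case \eqref{eq:eta-h} gives $\eta<0.29$, so by \eqref{eq:error} the error exceeds $0.07/d>1/N$. In the second case $\eta\le 2^{-1/2}+o(1)$ whenever $t(f)\le\log N$, so the error is $\Omega(\sqrt{\log N}/N)$. In the third case $d_1d_2\Tr[\rho^2]=1$. We may assume $d\le N$, and then $\eta\le7d/N$.
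\end{proof}

\subsection{Intermediate Advantages}
The factors one and two are not the only possibilities. Let $\oplus^2_{2^m}$ denote addition in $\Z_{2^m}^2$, which dense network coding computes with signaling dimension $2^m$ \cite{GD}. We write $f\times g$ for the function that evaluates $f$ and $g$ on separate inputs.

\begin{theorem}\label{thm:between}
For odd $n\ge3$ and $m\ge0$, the Latin square $h_n\times\oplus^2_{2^m}$ of order $(2^n-1)4^m$ satisfies
\[
\tfrac16(2^n-1)2^m<d^E(h_n\times\oplus^2_{2^m})\le(2^n-1)2^m.
\]
Consequently, every number in $[1,2]$ is the limit of the advantage factors of a sequence of Latin squares of growing order.
\end{theorem}
The proof is in Appendix \ref{app:between}.

\subsection{Dense Network Coding for One Sender Only}
When the codegree is bounded, Theorem \ref{thm:main} forces one message to be long and says nothing about the other. This feature cannot be removed. For $q=4^m$ with $m\ge1$, let
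\[
g_q:\F_q^*\times\F_q\to\F_q,\qquad g_q(x,y):=xy+x^2,
\]
and let $g_q^T$ be the same function with the senders exchanged. The function $g_q$ is bijective in $y$ for each $x$, but it is not a Latin square.

\begin{theorem}\label{thm:lopsided}
We have $t(g_q)=1$ and $P_S^{g_q}(\QE(3q,4\sqrt q))=1$. Furthermore,
\[
d^E(g_q)=d^E(g_q^T)>q/4,\qquad\text{while}\qquad d^E(g_q\times g_q^T)\le12\,q^{3/2}.
\]
\end{theorem}
Thus neither function alone allows the longer message to shrink by more than two qubits, yet together they allow both messages to shrink asymptotically by a quarter. The protocol appears in Appendix \ref{app:lopsided}.

\subsection{Total Communication of Many Senders}
With more senders, the converse also determines the total communication up to half of one input.

\begin{theorem}\label{thm:many}
Fix $k\ge2$ and let $f:[N]^k\to[N]$ be uniformly random. With probability tending to one as $N\to\infty$, every $(d_1,\dots,d_k)$ with $P_S^f(\QE(d_1,\dots,d_k))=1$ satisfies
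\[
d_1\cdots d_k\ge\tfrac16N^{k-1/2}.
\]
\end{theorem}
For $N=2^n$ the senders therefore save at most $n/2+3$ qubits out of $kn$, even with arbitrary multipartite entanglement. By contrast, for even $k$ and $n$, pairwise dense network coding computes the bitwise XOR of all inputs and saves $kn/2$ qubits. The proof is in Appendix \ref{app:many}.

\section{Discussion}
The protocol of \cite{GD} relies on a group structure, whereas the accompanying bounds on weaker networks rely only on the Latin property. Our results show that some structure beyond the Latin property is necessary. If an exact protocol shortens both messages by $s$ qubits, then the table contains a repeated two-row pattern of width at least $4^s/16$. A typical Latin square of order $N$ has no such pattern wider than $\log N$.

Two questions remain open. The first is whether Theorems \ref{thm:explicit} and \ref{thm:random} extend to constant error for all protocols. Our argument weights the received states by their overlaps, and a small erroneous component of high purity can dominate these weights. The second is the total cost of computing a typical Latin square exactly with two senders. Theorem \ref{thm:random} and the superdense coding bound place it between $(\frac32-o(1))\log N$ and $2\log N$ qubits. Theorem \ref{thm:lopsided} shows that small codegree alone cannot improve the lower estimate.

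\section{Methods}\label{sec:methods}
We prove Theorem \ref{thm:main} by building a bipartite pure state from two runs of the protocol. Correctness forces this state to live almost entirely on the edges of $\Gamma_f$. Short messages prevent either side from guessing the inputs held by the other. These two properties conflict when the codegree is small. The three lemmas below are proved in Appendices \ref{app:doubled} and \ref{app:kst}.

\subsection{From Success Probability to Collision Probability}
Fix a protocol and define
\begin{equation}
\sigma_z:=\frac1{|\cX||\cY|}\sum_{(x,y):\,f(x,y)=z}\rho^{xy},\qquad \rho:=\sum_z\sigma_z,\qquad\kappa:=\Tr[\rho^2]\ge\frac1{d_1d_2}.
\end{equation}
The overlaps of the received states give a probability distribution on pairs of inputs,
\begin{equation}\label{eq:nu}
\nu(x,x',y,y'):=\frac{\Tr[\rho^{xy}\rho^{x'y'}]}{|\cX|^2|\cY|^2\kappa}\le\frac{d_1d_2}{|\cX|^2|\cY|^2}.
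\end{equation}
Such overlaps also underlie bounds for private protocols in \cite{KN,GMPY}. We call
\[
\gamma:=\Pr_\nu[f(x,y)=f(x',y')]=\kappa^{-1}\sum_z\Tr[\sigma_z^2]
\]
the collision probability.

\begin{lemma}\label{lem:collision}
The success probability $P$ of the protocol satisfies
\[
P^2\le d_1d_2\,\kappa\gamma\qquad\text{and}\qquad1-P\ge\frac{(1-\gamma^{1/4})^2}{\sqrt{d_1d_2}}.
\]
\end{lemma}

\subsection{Controlling Guessing Probability by Signaling Dimension}
Consider a pure state on $L\otimes R$, together with projective measurements on $L$ and $R$ whose outcomes are $U$ and $V$. We write $p_g(U|R)$ for the optimal probability of guessing $U$ from the entire, unmeasured system $R$. We define $p_g(V|L)$ likewise.

\begin{lemma}[Doubled State]\label{lem:doubled}
For every protocol there are a pure state $\ket\Omega_{LR}$ and projective measurements on $L$ and $R$ whose outcomes $U=(x,x')$ and $V=(y,y')$ have joint distribution $\nu$ and satisfy
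\[
p_g(U|R)\le\frac{d_1^2}{|\cX|^2},\qquad p_g(V|L)\le\frac{d_2^2}{|\cY|^2}.
\]
\end{lemma}
Neither bound involves the dimension or the Schmidt coefficients of the shared state.

\subsection{Entangled States on Graphs of Small Codegree}
The following lemma is our main tool.

\begin{lemma}\label{lem:kst}
Let $\Gamma\subseteq\mathcal U\times\mathcal V$ be a bipartite graph in which any two distinct vertices of $\mathcal U$ have at most $t\ge1$ common neighbors. For any pure state on a finite-dimensional space $L\otimes R$ and any projective measurements on $L$ and $R$ with outcomes $U\in\mathcal U$ and $V\in\mathcal V$,
\[
\Pr[(U,V)\in\Gamma]\le\sqrt{2\,p_g(U|R)}+\sqrt{2t\,p_g(V|L)}.
\]
\end{lemma}
For a product of uniform superpositions with $|\mathcal U|=|\mathcal V|=m$, the lemma says that $\Gamma$ has $O(\sqrt t\,m^{3/2})$ edges. This is the bound of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.

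\begin{proof}[Proof of Theorem \ref{thm:main}]
If $f(x,y)=f(x',y')$, then either $(U,V)\in\Gamma_f$ or $(x,y)=(x',y')$. By Lemmas \ref{lem:doubled} and \ref{lem:kst}, the probability of the first event under $\nu$ is at most the sum of the first two terms of \eqref{eq:eta}. By \eqref{eq:nu}, the probability of the second is at most the third term. Hence $\gamma\le\eta$, and both claims follow from Lemma \ref{lem:collision}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BW} C.~H. Bennett and S.~J. Wiesner. Communication via one- and two-particle operators on Einstein-Podolsky-Rosen states. \emph{Phys. Rev. Lett.} 69, 2881 (1992).
\bibitem{SH} S.~Song and M.~Hayashi. Capacity of quantum private information retrieval with multiple servers. \emph{IEEE Trans. Inf. Theory} 67, 452 (2021).
\bibitem{DLC} B.~Doolittle, F.~Leditzky and E.~Chitambar. Operational nonclassicality in quantum communication networks. arXiv:2403.02988.
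\bibitem{GD} I.~George and B.~Doolittle. Communication advantages from quantum dense network coding. arXiv:2607.08133.
\bibitem{DG} B.~Doolittle and I.~George. Robust entanglement witnessing via dense network coding with graph states. arXiv:2609.32024.
\bibitem{Allaix} M.~Allaix, Y.~Lu, Y.~Yao, T.~Pllaha, C.~Hollanti and S.~Jafar. $N$-sum box: An abstraction for linear computation over many-to-one quantum networks. \emph{IEEE GLOBECOM}, 5457 (2023).
\bibitem{YJ1} Y.~Yao and S.~A. Jafar. The capacity of classical summation over a quantum MAC with arbitrarily distributed inputs and entanglements. arXiv:2305.03122.
\bibitem{YJ2} Y.~Yao and S.~A. Jafar. On the capacity of vector linear computation over a noiseless quantum multiple access channel with entangled transmitters. arXiv:2407.01498.
\bibitem{Hu} L.~Hu, M.~Nomeir, A.~Aytekin, Y.~Shi, S.~Ulukus and S.~Guha. Entanglement-assisted coding for arbitrary linear computations over a quantum MAC. arXiv:2501.16296.
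\bibitem{MR} R.~Meng and A.~Ramamoorthy. Precoding-based protocols for entanglement assisted linear computation over a quantum many-to-one network. arXiv:2607.13756.
\bibitem{CP} R.~B. Christensen and P.~Popovski. Private product computation using quantum entanglement. arXiv:2305.05993.
\bibitem{KN} A.~Kawachi and H.~Nishimura. Communication complexity of private simultaneous quantum messages protocols. \emph{Information-Theoretic Cryptography} (2021).
\bibitem{GMPY} U.~Girish, A.~May, N.~Parham and H.~Yuen. New bounds on private simultaneous quantum message passing. arXiv:2606.12557.
\bibitem{HK} T.~S. Han and K.~Kobayashi. A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region. \emph{IEEE Trans. Inf. Theory} 33, 69 (1987).
\bibitem{GL} W.~T. Gowers and J.~Long. Partial associativity and rough approximate groups. \emph{Geom. Funct. Anal.} 30 (2020).
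\bibitem{KSSS} M.~Kwan, A.~Sah, M.~Sawhney and M.~Simkin. Substructures in Latin squares. arXiv:2202.05088.
\bibitem{Segre} B.~Segre. Ovali e curve $\sigma$ nei piani di Galois di caratteristica due. \emph{Atti Accad. Naz. Lincei Rend.} 32 (1962).
\bibitem{KST} T.~K\H{o}v\'ari, V.~T. S\'os and P.~Tur\'an. On a problem of K.~Zarankiewicz. \emph{Colloq. Math.} 3, 50 (1954).
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer (1997).
\bibitem{Har} A.~Harcharras. Fourier analysis, Schur multipliers on $S^p$ and non-commutative $\Lambda(p)$-sets. \emph{Studia Math.} 137, 203 (1999).
\bibitem{Cad} L.~Cadilhac. Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces. arXiv:1809.06091.
\bibitem{Pis} G.~Pisier. Remarks on the non-commutative Khintchine inequalities for $0<p<2$. arXiv:0810.5705.
\bibitem{BV} S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press (2004).
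\bibitem{AM} J.~Allsop and P.~Morris. Universal probability bounds for partial Latin squares. arXiv:2606.18174.
\end{thebibliography}

\appendix
\section{Preliminaries}
We write $\norm{T}_p$ for the Schatten $p$-norm and $\langle S,T\rangle=\Tr[S^\dagger T]$. H\"older's inequality $\norm{ST}_r\le\norm S_p\norm T_{p'}$ holds for all positive exponents with $1/r=1/p+1/p'$, including $r<1$ \cite[Section IV.2]{Bhatia}.

A bar denotes complex conjugation in a fixed basis, and $\bar M$ is a second copy of the system $M$. Let $\ket{\omega}_{M\bar M}:=\sum_i\ket i\ket i$, so that $\ket\omega\bra\omega\le|M|\,I$. For vectors $\ket\xi=\sum_i\ket i\ket{\xi_i}$ and $\ket{\xi'}=\sum_i\ket i\ket{\xi'_i}$ with marginals $\xi_M$ and $\xi'_M$,
\begin{equation}\label{eq:contract}
\bigl\lVert\bra\omega_{M\bar M}\,\ket\xi\ket{\bar\xi'}\bigr\rVert^2=\sum_{i,j}\langle\xi_j|\xi_i\rangle\langle\xi'_i|\xi'_j\rangle=\Tr[\xi_M\xi'_M].
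\end{equation}
If $\tau_u$ is the unnormalized state of $R$ on outcome $u$, then $p_g(U|R)=\max\sum_u\Tr[\Pi_u\tau_u]$, where the maximum is over POVMs. In particular, if $\tau_u\le\tau$ for every $u$, then $p_g(U|R)\le\Tr[\tau]$.

\section{The Collision Probability and the Doubled State}\label{app:doubled}
\begin{proof}[Proof of Lemma \ref{lem:collision}]
Let $\{\Pi_z\}$ be the receiver's POVM. Since $\sum_z\Tr[\Pi_z^2]\le d_1d_2$, the Cauchy--Schwarz inequality gives $P=\sum_z\Tr[\Pi_z\sigma_z]\le\sqrt{d_1d_2\,\kappa\gamma}$.

For the second claim, we use Naimark's theorem to make the $\Pi_z$ orthogonal projectors. This embeds the states isometrically, so $P$, $\kappa$ and $\gamma$ are unchanged. Form the block rows
\[
S=[\sqrt{\sigma_z}]_z,\qquad S_1=[\Pi_z\sqrt{\sigma_z}]_z,\qquad S_2=S-S_1.
\]
Then $\norm S_4^4=\Tr[\rho^2]=\kappa$ and $\norm{S_1}_4^4=\sum_z\norm{\Pi_z\sigma_z\Pi_z}_2^2\le\kappa\gamma$. Also $\norm{S_2}_4\le\norm{S_2}_2=\sqrt{1-P}$. By the triangle inequality, $\sqrt{1-P}\ge(1-\gamma^{1/4})\kappa^{1/4}$. The claim follows from $\gamma\le1$ and $\kappa\ge1/(d_1d_2)$.
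\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:doubled}]
By giving a purifying system to Sender 1, we may assume that the shared state $\ket\psi_{E_1E_2}$ is pure. Dilate the encoders to isometries $J_x:E_1\to M_1A$ and $J'_y:E_2\to M_2B$. Running the protocol on a superposition of inputs produces
\[
\ket\phi:=\frac1{\sqrt{|\cX||\cY|}}\sum_{x,y}\ket x_X\ket y_Y\,(J_x\otimes J'_y)\ket\psi.
\]
Set $L=XA\bar X\bar A$ and $R=YB\bar Y\bar B$, and define
\[
\ket\Omega_{LR}:=\kappa^{-1/2}\,\bra\omega_{M_1\bar M_1}\bra\omega_{M_2\bar M_2}\,\ket\phi\ket{\bar\phi}.
\]
By \eqref{eq:contract}, this is a unit vector. By the same identity, measuring $X\bar X$ and $Y\bar Y$ in the computational basis gives the distribution $\nu$.

To bound $p_g(U|R)$, we perform the two contractions one at a time. After the contraction on $M_2\bar M_2$ we have
\[
\bra\omega_{M_2\bar M_2}\ket\phi\ket{\bar\phi}=\frac1{|\cX|}\sum_{x,x'}\ket{x,x'}\,(J_x\otimes\bar J_{x'})\ket\vartheta,
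\]
where the vector $\ket\vartheta$ on $E_1\bar E_1R$ does not depend on $(x,x')$. Taking norms and using \eqref{eq:contract} shows that $\langle\vartheta|\vartheta\rangle=\kappa_2:=\Tr[\rho_{M_2}^2]$. The isometry $J_x\otimes\bar J_{x'}$ does not change the marginal $\vartheta_R$, and $\ket\omega\bra\omega_{M_1\bar M_1}\le d_1I$. Hence, in $\ket\Omega$, the unnormalized state of $R$ on any outcome $u=(x,x')$ satisfies
\[
\tau_u\le\frac{d_1}{|\cX|^2\kappa}\,\vartheta_R,\qquad\text{so}\qquad p_g(U|R)\le\frac{d_1\kappa_2}{|\cX|^2\kappa}.
\]
Finally, $\kappa_2=\Tr[\rho\,(I\otimes\rho_{M_2})]\le\sqrt{\kappa\,d_1\kappa_2}$ by Cauchy--Schwarz, so $\kappa_2\le d_1\kappa$. This proves the first bound. The second follows by exchanging the senders.
\end{proof}

\section{The Inequality for Graphs of Small Codegree}\label{app:kst}
The proof of Lemma \ref{lem:kst} adapts tools from the theory of noncommutative Khintchine inequalities. Proposition \ref{prop:four} is a fourth-moment estimate of the kind used by Harcharras \cite{Har}. Proposition \ref{prop:split} is a block version of a factorization used by Cadilhac \cite{Cad}. The final step follows the extrapolation method described in \cite{Pis}. We prove everything that we need.

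Throughout, matrices have blocks $T_{uv}$ indexed by $\mathcal U\times\mathcal V$. We write $T_u$ for a block row and $T^v$ for a block column. A matrix is supported on $\Gamma$ if $T_{uv}=0$ whenever $(u,v)\notin\Gamma$. The graph $\Gamma$ and the number $t$ are as in Lemma \ref{lem:kst}.

\begin{proposition}\label{prop:four}
If $T$ is supported on $\Gamma$, then $\norm T_4^4\le\sum_u\norm{T_u}_4^4+t\sum_v\norm{T^v}_4^4$.
\end{proposition}
\begin{proof}
We have $\norm T_4^4=\sum_{u,u'}\norm{\sum_vT_{uv}T_{u'v}^\dagger}_2^2$. The terms with $u=u'$ add up to $\sum_u\norm{T_u}_4^4$. For $u\ne u'$, the inner sum has at most $t$ nonzero terms, so its squared norm is at most $t\sum_v\norm{T_{uv}T_{u'v}^\dagger}_2^2$. To conclude, we use $\sum_{u,u'}\norm{T_{uv}T_{u'v}^\dagger}_2^2=\norm{T^v}_4^4$.
\end{proof}

\begin{proposition}\label{prop:split}
Let $T$ be supported on $\Gamma$. There are a matrix $W$ and positive semidefinite block diagonal matrices $\alpha=\bigoplus_u\alpha_u$ and $\beta=\bigoplus_v\beta_v$ such that $T=\alpha W+W\beta$. Moreover, with $a:=\norm\alpha_2$ and $b:=\norm\beta_2/\sqrt t$,
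\[
a^2+b^2\le\norm T_2^2,\qquad\norm{\alpha^{1/2}W}_4^4\le2a^2,\qquad\norm{W\beta^{1/2}}_4^4\le2b^2.
\]
\end{proposition}
\begin{proof}
Let $W$ maximize $2\operatorname{Re}\langle T,W\rangle$ over the matrices supported on $\Gamma$ that satisfy
\[
W_uW_u^\dagger\le I\ \text{ for all }u,\qquad (W^v)^\dagger W^v\le I/t\ \text{ for all }v.
\]
The feasible set is compact, the constraints are matrix convex, and $W=0$ is strictly feasible. The Karush--Kuhn--Tucker conditions \cite[Section 5.9]{BV} therefore give multipliers $\alpha_u,\beta_v\ge0$ with two properties.

First, $W$ is a stationary point of
\[
2\operatorname{Re}\langle T,W\rangle-\Tr[W^\dagger\alpha W]-\Tr[W\beta W^\dagger]
\]
among matrices supported on $\Gamma$. The matrix $T-\alpha W-W\beta$ is itself supported on $\Gamma$, so it vanishes.

Second, complementary slackness gives $\alpha_uW_uW_u^\dagger=\alpha_u$ and $\beta_v(W^v)^\dagger W^v=\beta_v/t$. It follows that $\norm{\alpha W}_2=a$ and $\norm{W\beta}_2=b$. Since $\langle\alpha W,W\beta\rangle=\Tr[W^\dagger\alpha W\beta]\ge0$, we obtain $a^2+b^2\le\norm T_2^2$.

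For the remaining bounds we use $\norm{W_u}_\infty^2\le1$ and $\norm{W^v}_\infty^2\le1/t$. The block rows and columns of $\alpha^{1/2}W$ satisfy
\[
\norm{\alpha_u^{1/2}W_u}_4^4=\norm{W_u^\dagger\alpha_uW_u}_2^2\le\norm{\alpha_uW_u}_2^2,\qquad
\norm{\alpha^{1/2}W^v}_4^4=\norm{(W^v)^\dagger\alpha W^v}_2^2\le\tfrac1t\norm{\alpha W^v}_2^2.
\]
Proposition \ref{prop:four} now gives $\norm{\alpha^{1/2}W}_4^4\le2\norm{\alpha W}_2^2=2a^2$. In the same way,
\[
\norm{W_u\beta^{1/2}}_4^4\le\norm{W_u\beta}_2^2,\qquad\norm{W^v\beta_v^{1/2}}_4^4\le\tfrac1t\norm{W^v\beta_v}_2^2,
\]
so $\norm{W\beta^{1/2}}_4^4\le2\norm{W\beta}_2^2=2b^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kst}]
Choose bases of $L$ and $R$ in which the two measurements are diagonal, and let $K$ be the coefficient matrix of the state. Then $\norm K_2=1$, and the outcome $(u,v)$ has probability $\norm{K_{uv}}_2^2$. Let $T$ be obtained from $K$ by setting the blocks outside $\Gamma$ to zero, so that
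\[
p:=\Pr[(U,V)\in\Gamma]=\norm T_2^2=\langle K,T\rangle.
\]
Decompose $T$ by Proposition \ref{prop:split}, and abbreviate $p_U=p_g(U|R)$ and $p_V=p_g(V|L)$.

We first relate trace norms to guessing probabilities. Choose a contraction $C$ with $\norm{\alpha K}_1=\Tr[\alpha KC^\dagger]$. By Cauchy--Schwarz,
\[
\norm{\alpha K}_1=\sum_u\Tr[\alpha_uK_uC_u^\dagger]\le\norm\alpha_2\Bigl(\sum_u\Tr[C_u^\dagger C_u\,K_u^\dagger K_u]\Bigr)^{1/2}\le a\sqrt{p_U}.
\]
The last step holds because $\sum_uC_u^\dagger C_u\le I$ and $K_u^\dagger K_u$ is the transpose of the unnormalized state of $R$ on outcome $u$. The same argument for columns gives $\norm{K\beta}_1\le\norm\beta_2\sqrt{p_V}=b\sqrt{tp_V}$.

By H\"older's inequality with $3/2=1/2+1$,
\[
\norm{\alpha^{1/2}K}_{4/3}^2=\norm{K^\dagger\alpha K}_{2/3}\le\norm K_2\norm{\alpha K}_1\le a\sqrt{p_U}.
\]
A second application of H\"older's inequality gives
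\[
|\langle K,\alpha W\rangle|\le\norm{\alpha^{1/2}K}_{4/3}\,\norm{\alpha^{1/2}W}_4\le a\,(2p_U)^{1/4}.
\]
Likewise, $\norm{K\beta^{1/2}}_{4/3}^2\le b\sqrt{tp_V}$ and $|\langle K,W\beta\rangle|\le b\,(2tp_V)^{1/4}$. Adding the two estimates and using $a^2+b^2\le p$, we find
\[
p\le a(2p_U)^{1/4}+b(2tp_V)^{1/4}\le\sqrt p\,\bigl(\sqrt{2p_U}+\sqrt{2tp_V}\bigr)^{1/2}.
\]
This implies the lemma.
\end{proof}

\section{Random Latin Squares}\label{app:random}
We use the following special case of the main theorem of Allsop and Morris.

\begin{proposition}[\cite{AM}]\label{prop:AM}
There is an absolute constant $\Delta$ with the following property for all large $N$. If a partial Latin square of order $N$ has $\ell$ filled cells, lying in at most $N/4$ rows and $N/4$ columns, then a uniformly random Latin square of order $N$ contains it with probability at most $(\Delta/N)^\ell$.
\end{proposition}

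\begin{proof}[Proof of Theorem \ref{thm:random}]
Let $s=\lfloor\frac13\log N\rfloor$, and suppose that distinct vertices $(x,x')$ and $(w,w')$ have at least $3s$ common neighbors. Each common neighbor $(y,y')$ satisfies
\begin{equation}\label{eq:two}
f(x,y)=f(x',y'),\qquad f(w,y)=f(w',y').
\end{equation}
The Latin property gives $y\ne y'$. It also shows that $x=w$ if and only if $x'=w'$, so neither equality holds. Each column occurs in at most one common neighbor as $y$ and in at most one as $y'$. We can therefore greedily select $s$ common neighbors that use $2s$ distinct columns.

For these neighbors, the cells in \eqref{eq:two} form a partial Latin square with $4s$ filled cells in at most four rows. There are at most $N^4$ choices for the rows, $N^{2s}/s!$ for the set of neighbors, and $N^{2s}$ for the symbols. By Proposition \ref{prop:AM}, the probability that any such configuration occurs is at most
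\[
\frac{N^{4+4s}}{s!}\Bigl(\frac\Delta N\Bigr)^{4s}=\frac{N^4\Delta^{4s}}{s!}\longrightarrow0.
\]
Thus $t(f)\le\log N$ with probability tending to one. In that case, $d_1=d_2\le N/(2\sqrt{\log N})$ gives $\eta\le2^{-1/2}+o(1)<1$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Products with a Group Operation}\label{app:between}
\begin{proof}[Proof of Theorem \ref{thm:between}]
Let $N=2^n-1$ and $G=\Z_{2^m}^2$, and write the inputs as $(x,a)$ and $(y,b)$ with $a,b\in G$. For the upper bound, the senders transmit $x$ and $y$ and use dense network coding for $a+b$.

For the lower bound, take a sequence of protocols in $\QE(d,d)$ whose success probabilities tend to one. Put $\delta=d/(N\sqrt{|G|})$. Below, $o(1)$ refers to this sequence. By Lemma \ref{lem:collision}, the collision probability tends to one. Hence the doubled state $\ket\Omega$ is within $o(1)$ of its normalized projection $\ket{\Omega'}$ onto the event $a-a'=b'-b$. All outcome probabilities and guessing probabilities of the two states agree up to $o(1)$.

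We work with $\ket{\Omega'}$ and the coarser outcomes $U=(x,x')$ and $V=(y,y')$. The value $b'-b$ on $R$ is perfectly correlated with the value $a-a'$ on $L$, whose measurement commutes with that of $U$. The states of $R$ conditioned on $U$ are therefore block diagonal in $b'-b$. A party holding $R$ can measure $b'-b$ without disturbing these states, guess $U$ optimally, and then guess $a$ uniformly at random. This recovers all of $(x,a,x',a')$ with probability $p_g(U|R)/|G|$. Lemma \ref{lem:doubled} gives
\[
p_g(U|R)\le|G|\,\frac{d^2}{(N|G|)^2}+o(1)=\delta^2+o(1).
\]
The same bound holds for $p_g(V|L)$.

In a collision, either $(U,V)\in\Gamma_{h_n}$, or else $x=x'$, $y=y'$ and $a+b=a'+b'$. By Lemma \ref{lem:kst} with $t=9$, the first event has probability at most $4\sqrt2\,\delta+o(1)$. The second event consists of $N^2|G|^3$ outcomes, so by \eqref{eq:nu} it has probability at most $\delta^2+o(1)$. Taking the limit gives $1\le4\sqrt2\,\delta+\delta^2$, so $\delta>1/6$.

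The advantage factor is thus $(n+2m)/(n+m)+O(1/(n+m))$. A suitable choice of $m/n$ makes it converge to any given point of $[1,2]$.
\end{proof}

\section{A Protocol with Unequal Signaling Dimensions}\label{app:lopsided}
Let $q=4^m$ and $r_\pm=\sqrt q\pm1$. These two integers are odd and coprime, so we may fix a group isomorphism $\F_q^*\to\Z_{r_+}\times\Z_{r_-}$. We write it as $\xi\mapsto(\xi_1,\xi_2)$ and regard the coordinates as integers in $[r_+]$ and $[r_-]$. Let $\zeta=\exp(2\pi i/r_-)$, and let $\chi$ be a nontrivial additive character of $\F_q$.

The protocol encodes the output in a Fourier state $\sum_\mu\chi(z\mu)\ket\mu$. Sender 2 measures half of their register and transmits the outcome as a shift of the other half. Extra basis vectors marked by $\star$ supply the term $\mu=0$. Integer labels inside kets are read modulo $r_+$.

\begin{protocol}[Dense Network Coding of $g_q$]\label{prot}\ \\
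\textbf{Inputs:} Sender 1 holds $x\in\F_q^*$, Sender 2 holds $y\in\F_q$, and they share
\[
\frac1{\sqrt q}\sum_{\xi\in\F_q^*}\ket\xi\ket\xi+\frac1{\sqrt{qr_-}}\sum_{s\in[r_-]}\ket{\star,s}\ket{\star,s}.
\]
\textbf{Protocol:}
\begin{enumerate}
\item Sender 1 applies the isometry
\[
\ket{x\mu}\mapsto\chi(x^2\mu)\,\zeta^{x_1\mu_2}\ket\mu\quad(\mu\in\F_q^*),\qquad\ket{\star,s}\mapsto\zeta^{sx_2}\ket{\star,s+x_1},
\]
and sends the result together with the parity of $x_1$.
\item Sender 2 performs the measurement with operators
\[
F_s=\frac1{\sqrt{r_-}}\sum_{\xi\in\F_q^*}\chi(y\xi)\,\zeta^{s\xi_2}\ket{\xi_1+s}\bra\xi+\ket\star\bra{\star,s},\qquad s\in[r_-],
\]
and sends the resulting system together with the parity of $s$.
\item The receiver adds the two parities, measures in a basis containing the vectors \eqref{eq:basis} for which $w$ has that parity, and outputs $z$.
\end{enumerate}
\end{protocol}

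\begin{proof}[Proof of Theorem \ref{thm:lopsided}]
Orthogonality of the characters of $\Z_{r_-}$ gives $\sum_sF_s^\dagger F_s=I$. The signaling dimensions are $2(q+\sqrt q)\le3q$ and $2(\sqrt q+2)\le4\sqrt q$. For $w\in[2r_+]$ and $z\in\F_q$, define
\begin{equation}\label{eq:basis}
\ket{\Psi_{w,z}}:=\frac1{\sqrt q}\Bigl(\ket{\star,w}\ket\star+\sum_{\mu\in\F_q^*}\chi(z\mu)\,\zeta^{w\mu_2}\ket\mu\ket{\mu_1+w}\Bigr).
\end{equation}
We substitute $\xi=x\mu$, so that $\xi_1\equiv x_1+\mu_1$ and $\xi_2\equiv x_2+\mu_2$. On outcome $s$, the unnormalized received state is then
\[
r_-^{-1/2}\,\zeta^{sx_2}\,\ket{\Psi_{w,z}},\qquad w=s+x_1,\quad z=xy+x^2.
\]
As $r_+$ is odd, distinct $w\in[2r_+]$ of equal parity differ modulo $r_+$, so their vectors have disjoint supports. For fixed $w$, we have $\langle\Psi_{w,z'}|\Psi_{w,z}\rangle=q^{-1}\sum_{\mu\in\F_q}\chi((z-z')\mu)=\delta_{z,z'}$. The receiver's measurement is therefore well defined and always returns $g_q(x,y)$.

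We next compute the codegree. A vertex $(x,x)$ has no neighbors. For $x\ne x'$, the neighbors of $(x,x')$ form the line
\[
y'=\lambda y+x'(\lambda+1)^2,\qquad\lambda=x/x'\ne1.
\]
The line determines $\lambda$ and then $x'$. Distinct lines share at most one point, so $t(g_q)=1$. For $d_1=d_2\le q/4$ we get $\eta\le\frac{\sqrt2}3+\frac{\sqrt2}4+\frac1{12}<1$, and hence $d^E(g_q)>q/4$. Exchanging the senders does not change $d^E$.

Finally, we run Protocol \ref{prot} alongside its mirror image. This computes $g_q\times g_q^T$ with signaling dimension at most $3q\cdot4\sqrt q$ for each sender.
\end{proof}

\section{Bounds for More Senders}\label{app:many}
\begin{proof}[Proof of Theorem \ref{thm:many}]
For each $i$, merge all senders other than $i$ into one. This gives a two-sender function $f_i$ with $\cX=[N]^{k-1}$ and $\cY=[N]$. Any protocol for $f$ is a protocol for $f_i$ with signaling dimensions $D_i:=\prod_{j\ne i}d_j$ and $d_i$.

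We first bound the codegrees. Let $s=\lfloor\log N\rfloor$ and fix distinct vertices $(x,x')$ and $(w,w')$. For $(y,y')$ to be a common neighbor, each equation in \eqref{eq:two} must hold and must involve two different cells. If $y\ne y'$, the two equations involve different unordered pairs of cells, so both hold with probability $N^{-2}$. If $y=y'$, the probability of being a common neighbor is at most $N^{-1}$. These probabilities sum to at most $2$ over all $(y,y')$. Events that involve disjoint sets of columns are independent. Hence the probability of finding $s$ common neighbors on pairwise disjoint sets of columns is at most $2^s/s!$. Separately, the probability that some row of $f_i$ contains some symbol at least $s$ times is at most $N^k/s!$.

Since $k(N^{4k}2^s+N^k)/s!\to0$, we may assume that none of these events occurs for any $i$ or any pair of vertices. A maximal family of common neighbors on disjoint sets of columns then covers fewer than $2s$ columns. Every common neighbor uses one of these columns, and each column occurs in fewer than $2s$ neighbors of $(x,x')$. Therefore $t(f_i)\le4\log^2N$ for every $i$.

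Next we apply the superdense coding bound to each sender. A random map $[N]\to[N]$ takes at least $N/2$ values with probability tending to one. We may thus assume that the first row of each $f_i$ does so. As the input of Sender $i$ varies along this row, the other messages have a fixed marginal $\tau$, and every received state is at most $d_i\,I_{M_i}\otimes\tau$. This operator has trace $d_i^2$. Distinguishing at least $N/2$ such states with probability approaching one therefore requires $d_i^2\ge N/2$.

There are now two cases. If $d_i>N/(6\log N)$ for all $i$, then $d_1\cdots d_k\ge N^{k-1/2}$ for large $N$. Otherwise, choose $i$ with $d_i\le N/(6\log N)$. Then $\sqrt{2t(f_i)}\,d_i/N\le\frac12$ and $d_i/N\le\frac12$, so Theorem \ref{thm:main} requires
\[
1\le\Bigl(\sqrt2+\frac12\Bigr)\frac{D_i}{N^{k-1}}+\frac12.
\]
It follows that $D_i\ge N^{k-1}/4$, and so $d_1\cdots d_k\ge\frac14N^{k-1}\sqrt{N/2}\ge\frac16N^{k-1/2}$.
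\end{proof}

\end{document}
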